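\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gft}{\mathrm{GFT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How much stock does an online trader need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary starts with $B$ units of each of $m$ goods and meets $n$ adversarially chosen traders in random order. The traders buy, sell or swap bundles and have arbitrary values. A trade involves at most $d$ goods and at most one unit of each, and the stock may never become negative. We show that, for small $\epsilon$, the stock needed to obtain a $1-\epsilon$ fraction of the optimal gain-from-trade is $\sqrt d/\epsilon^2$ up to logarithmic factors. The logarithms are in $m$ and $1/\epsilon$ for divisible trades, and also in $n$ for indivisible ones. For indivisible trades $O(m^2/\epsilon^2)$ units suffice as well, regardless of $n$. Without sellers, the dependence on $d$ is known to be only logarithmic.
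\end{abstract}

\section{Introduction}

An intermediary meets traders one at a time, in random order, and has to settle with each of them on the spot. It knows how many traders there are but nothing about their values, and it can hand over only what it has in stock. Its goal is to maximize the \emph{gain-from-trade}: the value delivered to buyers minus the cost incurred by sellers.

Koutsoupias and Lazos \cite{KL} posed this two-sided secretary problem for identical items and unit-demand traders, and found that the answer depends on the initial stock. With no stock, no positive fraction of the optimal gain can be guaranteed. With a single item, a constant fraction can. They also pointed out two neighbouring problems. One is the market with different kinds of items. The other is Kleinberg's multiple-choice secretary problem \cite{Kleinberg}, in which the ratio tends to one as the stock grows. Together these suggest a general question. \emph{In a market with many goods, how much initial stock does the intermediary need in order to be almost optimal?}

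When all traders are buyers, this is online packing in random order, and the answer is known. For a $1-\epsilon$ fraction of the optimum with $m$ goods, $\Theta(\log m/\epsilon^2)$ units of each good are necessary and sufficient \cite{AWY,KRTV}.

The arguments for packing break down in two places once there are sellers. First, the stock no longer bounds the volume of trade. If $V$ units of a good pass through the market, the arrival order causes fluctuations of size $\sqrt V$, which may be far larger than the stock. Second, the gain-from-trade can be a small difference of two large sums. Turning away one percent of the buyers, while still paying the sellers who were meant to supply them, may cost more than the entire optimum. So the intermediary has to refuse trades in order to damp the fluctuations, and it has to refuse them evenly.

\subsection{Our results}

We work in a general market. Each trader has a menu of trades with arbitrary values, and a trade may give some goods and take others. A trade involves at most one unit of each good and at most $d\le m$ goods. The intermediary starts with $B\ge1$ units of each good. In other words, this is online linear programming with coefficients and rewards of both signs, in which the constraints must hold after every step. The benchmark is the fractional offline optimum, which has the same stock and ignores the order of arrival.

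For indivisible trades we give a polynomial-time algorithm that is $(1-\epsilon)$-competitive whenever
\[
B\ \ge\ C\,\frac{\sqrt d\,\log(2mn)}{\epsilon^2},
\]
where $C$ is an absolute constant. Two variants, for which we make no claim about running time, do not depend on the number of traders at all. For divisible trades $B\ge C\sqrt d\log(2m/\epsilon)/\epsilon^2$ suffices, and for indivisible trades $B\ge Cm^2/\epsilon^2$ suffices (Theorem~\ref{thm:main}). In particular, Kleinberg's optimal rate $1-O(1/\sqrt B)$ holds in every two-sided market with a fixed number of goods. Nothing is assumed about the values or the volume of trade.

When each trader is interested in a single, publicly known trade, the polynomial-time algorithm is a posted price mechanism in the sense of \cite{KL}. For arbitrary public menus, the two variants can be made truthful in expectation over the arrival order and the algorithm's coins (Theorem~\ref{thm:truthful}).

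The dependence on $d$ and $\epsilon$ is optimal up to the logarithms. For all sufficiently small $\epsilon$, a $(1-\epsilon)$-competitive algorithm needs
\[
B=\Omega\left(\frac{\sqrt d}{\epsilon^2\sqrt{\log(1/\epsilon)}}\right),
\]
even if trades are divisible and every trader only wants to buy, or only wants to sell, one bundle (Theorem~\ref{thm:large}). For unrestricted bundles, sellers therefore raise the dependence on the number of goods from $\log m$ to about $\sqrt m$.

We also describe what happens with less stock (Theorems~\ref{thm:main} and~\ref{thm:small}). For divisible trades and $B\le\sqrt d$, the best ratio is $B/\sqrt d$ up to a factor $O(\log 2m)$. For indivisible trades that include swaps, no positive ratio is possible when $B\le\sqrt d/4$.

The algorithm has two parts. A linear program over the traders seen so far proposes a trade for the current trader. A \emph{rationing rule} then accepts or refuses the proposal. The rule uses its refusals to keep the stock from running out. Nevertheless, conditioned on the \emph{set} of earlier traders, it accepts every proposal with the same probability, up to a negligible error. Values and costs are therefore scaled by the same factor. We use the rule a second time in the analysis, to show that a random sample of the market contains its share of the optimal gain.

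Some questions remain open. We do not know whether the $\log n$ can be removed for indivisible trades while keeping the dependence $\sqrt d$, and we do not address budget balance. Our indivisible guarantees need $B$ to exceed a constant, so they do not replace the theorem of \cite{KL} for a single starting item.

\section{Related Work}

Online intermediation with known value distributions was studied by Giannakopoulos et al.~\cite{GKL}. In the random order model, Koutsoupias and Lazos \cite{KL} obtained a $1/1434$ fraction of the gain-from-trade with one starting item, and $1/17$ when the optimal number of trades is large. Chen et al.\ considered a secretary variant \cite{CHWXY} and a prophet variant \cite{CHWY} of this market. Feldman and Gonen \cite{FG} gave a truthful random order mechanism for a multi-sided advertising market. For bundles in adversarial order, Azar et al.~\cite{ABLV} obtained logarithmic profit guarantees under large-inventory and augmentation assumptions. Cohen \cite{Cohen} analysed static prices in stationary markets with known arrival rates, single-item sellers and XOS buyers.

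Closest to our upper bounds is the work of Aggarwal et al.~\cite{AGWZ1,AGWZ2} on trading a single good with known distributions and a storage limit. With $B$ initial units they achieve $1-O(\sqrt{\log B/B})$, and they show that a loss of $\Omega(1/\sqrt B)$ is unavoidable even for i.i.d.\ traders. Their two-sided contention resolution schemes rest on the observation that purchases and sales should be accepted with exactly the same probability. Our rationing rules are analogues of these schemes for many goods and random order. For one good, our result closes their gap in the i.i.d.\ case, without knowledge of the distribution (see the remark after Theorem~\ref{thm:main}).

For packing programs in random order, the lower bound is due to Agrawal et al.~\cite{AWY}. Kesselheim et al.~\cite{KRTV} matched it with a ratio of $1-O(\sqrt{\log (2d)/B})$; see also \cite{AD,GM}. From \cite{KRTV} we take the idea of solving a scaled program at each step, conditioning on the set of arrived traders, and charging VCG payments. Negative coefficients are allowed by Li and Ye \cite{LY}, who assume a stock proportional to $n$, and by Chen et al.~\cite{CZ}, who assume exogenous replenishment. Both bound the additive regret for i.i.d.\ inputs with bounded rewards, which gives no ratio when the optimal gain is small. We know of no earlier near-optimal multiplicative guarantee for general programs with both signs in which the stock is not tied to the volume of trade.

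Our rules build on ideas from online discrepancy. Reducing discrepancy by rejecting a small fraction of the samples goes back to Dwivedi et al.~\cite{DFGR}; see also \cite{EJJ}. The first rule adapts the self-balancing walk of Alweiss et al.~\cite{ALS}, with a moment generating function induction like the one in \cite{DM}. The other two keep the distribution of a walk fixed, as Liu et al.~\cite{LSS} do for the Gaussian and Smirnov and Vershynin \cite{SV} do for the cube. The difference in our setting is that a trade cannot be reversed in sign, and the proposals are neither symmetric nor independent. They are balanced only when viewed backwards in time.

\section{Model and Notation}

There are $m$ goods and $n$ traders. Trader $i$ has a finite \emph{menu} $A_i\subset[-1,1]^m$ that contains $0$, and a value $v_i(a)\in\mathbb R$ for each $a\in A_i$, with $v_i(0)=0$. A positive coordinate of $a$ is an amount that the trader receives, and a negative one is an amount that he hands over. A seller's value is minus his cost. A trader is \emph{single-minded} if his menu has at most one nonzero trade. We assume that $\|a\|_2^2\le d$ for all trades, where $d$ is an integer with $1\le d\le m$. This holds in particular if each trade involves at most $d$ goods. We write $\one$ for the all-ones vector, $\one_S$ for the indicator of a set $S$, and $x^+$ for $\max\{x,0\}$. Inequalities between vectors are coordinatewise.

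The intermediary starts with $B\ge1$ units of each good. Unequal stocks reduce to this case: take $B$ to be the smallest and rescale the other goods. The intermediary knows only $n,m,d$ and $B$. The traders arrive in a uniformly random order $i_1,\dots,i_n$. At step $t$ the algorithm learns the menu and values of $i_t$, chooses $a_t\in A_{i_t}$, and irrevocably executes a fraction $X_t$ of it. Trades are \emph{indivisible} if we require $X_t\in\{0,1\}$, and \emph{divisible} if we allow $X_t\in[0,1]$. With probability one the algorithm must satisfy
\begin{equation}\label{eq:feasible}
\sum_{s\le t}X_sa_s\le B\one\qquad\text{for every }t.
\end{equation}
Its gain-from-trade is $\gft=\E\sum_tX_tv_{i_t}(a_t)$. Goods left at the end are worthless.

For multiplicities $z\in\mathbb R^n_{\ge0}$ and a stock $b\ge0$, let
\[
W(z,b)=\max\Big\{\sum_{i,a}x_{ia}v_i(a)\ :\ x\ge0,\quad \sum_{a\in A_i}x_{ia}=z_i\ \text{ for all } i,\quad \sum_{i,a}x_{ia}\,a\le b\one\Big\}.
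\]
This function is nonnegative, concave in $z$ and nondecreasing in $b$. The \emph{optimal benchmark} is $\opt=W(\one,B)$, and an algorithm is $c$-competitive if $\gft\ge c\cdot\opt$ on every instance. The \emph{sequential benchmark} is the expected gain of the best offline algorithm that obeys \eqref{eq:feasible}; it is at most $\opt$. Since $B\ge1$, any one trade is feasible by itself, so
\begin{equation}\label{eq:single}
v_i(a)\le\opt\qquad\text{for all } i \text{ and } a\in A_i.
\end{equation}

For single-minded traders with public trades, a \emph{posted price} mechanism either makes no offer or names a price for the trade before it learns the trader's value. A negative price is a payment to the trader. As in \cite{KL}, the value is revealed after the offer. If the value equals the price, the mechanism decides whether the trade takes place.

\section{Rationing}

We begin with the probabilistic tools. We state them in a form that covers sampling both with and without replacement, because we need both.

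A \emph{proposal process} is a sequence of at most $n$ random triples $(S_t,i_t,a_t)$, each with finitely many possible values. Here $S_t$ is a state, $i_t$ is a trader and $a_t\in A_{i_t}$. The initial state $S_0$ is fixed, and the law of the $t$-th triple given the past depends only on $t$ and $S_{t-1}$. Let $\nu_t$ be the law of $a_t$ conditioned on the \emph{new} state $S_t$, and let $\mu_t$ be its mean. The process has \emph{rate} $\rho\ge0$ if $\mu_t\le\rho\one$ always.

A \emph{rationing rule} sees $a_t$ and $\nu_t$ at step $t$ and chooses $X_t$, using its own coins. It does not influence the process. Write $\cG_t=(S_{t-1},S_t,i_t,a_t)$. The Markov property gives the following.
\begin{itemize}
\item[(M)] If $Y$ is determined by the first $t-1$ steps and the coins used up to then, its law given $\cG_t$ equals its law given $S_{t-1}$.
\end{itemize}
We call a rule a \emph{$(\gamma,w)$-rule} if, for every proposal process of rate $\rho$ and every $t$,
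\begin{itemize}
\item[(R1)] $\sum_{s\le t}X_sa_s\le(t\rho+w)\one$ with probability one, and
\item[(R2)] $\big|\E[X_t\mid\cG_t]-(1-\gamma)\big|\le n^{-2}$.
\end{itemize}
The rule is \emph{exact} if $\E[X_t\mid\cG_t]=1-\gamma$. Throughout this section $0<\gamma\le1/2$ and $\alpha=1-\gamma$.

The first rule keeps track of the deviation from the planned consumption. It is slightly less willing to accept proposals that would increase this deviation.

\begin{lemma}\label{lem:feedback}
There is an indivisible $(\gamma,w)$-rule with $w=7\sqrt d\,\ln(4mn^5)/\gamma$. Its decision at step $t$ does not depend on $\nu_t$.
\end{lemma}
\begin{proof}
Set
\[
\Lambda=\ln(4mn^5),\qquad R=\frac{6\sqrt d\,\Lambda}{\gamma},\qquad \eta=\frac{\gamma}{\sqrt d\,R},\qquad \tau^2=\frac3\eta .
\]
Note that $\eta d=\gamma^2/(6\Lambda)\le\gamma^2/6$. We define an auxiliary walk by $y_0=0$ and
\[
q_t=\alpha-\eta\ip{a_t}{y_{t-1}},\qquad y_t=y_{t-1}+\tilde X_ta_t-\alpha\mu_t .
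\]
Here $\tilde X_t$ is a fresh Bernoulli variable of mean $q_t$ if $q_t\in[0,1]$, and $\tilde X_t=q_t$ otherwise. Step $t$ is \emph{bad} if $\|y_{t-1}\|_\infty>R$ or $|\ip{a_t}{y_{t-1}}|>\sqrt d\,R$. Let $F_t$ be the event that one of the steps $1,\dots,t$ is bad. The rule sets $X_t=0$ on $F_t$ and $X_t=\tilde X_t$ otherwise. At a step that is not bad we have $|q_t-\alpha|\le\gamma$, so $X_t\in\{0,1\}$ always.

Outside $F_t$,
\[
\sum_{s\le t}X_sa_s=y_{t-1}+\alpha\sum_{s<t}\mu_s+X_ta_t\le(R+t\rho+1)\one .
\]
From the first bad step onwards the sum does not change. Since $R+1\le w$, (R1) holds.

For (R2) we prove by induction on $t$ that
\begin{equation}\label{eq:mgf}
\E\big[e^{\ip u{y_t}}\mid S_t\big]\le e^{\tau^2\|u\|_2^2/2}\qquad\text{whenever }\|u\|_2\le\frac1{2\sqrt d}.
\end{equation}
This is clear for $t=0$. For $t\ge1$, let $s=\ip u{a_t}$ and $u'=u-\eta sa_t$. Then $|s|\le1/2$, and $\eta d\le1$ gives $\|u'\|_2^2\le\|u\|_2^2-\eta s^2$. Moreover,
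\[
\ip u{y_t}=\ip{u'}{y_{t-1}}+s(\tilde X_t-q_t)+\alpha s-\alpha\ip u{\mu_t}.
\]
By Hoeffding's lemma, averaging $e^{s(\tilde X_t-q_t)}$ over the fresh coin gives at most $e^{s^2/8}$. The vector $u'$ is determined by $\cG_t$, so (M) and the induction hypothesis yield
\[
\E\big[e^{\ip u{y_t}}\mid\cG_t\big]
\le e^{\tau^2\|u\|_2^2/2-\alpha\ip u{\mu_t}}\;e^{\alpha s-3s^2/2+s^2/8}
\le e^{\tau^2\|u\|_2^2/2-\alpha\ip u{\mu_t}}\,(1+\alpha s).
\]
The last step uses $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Given $S_t$, the mean of $s$ is $\ip u{\mu_t}$. As $(1+x)e^{-x}\le1$, we obtain \eqref{eq:mgf}.

By (M), the bound \eqref{eq:mgf} also holds for $y_{t-1}$ conditioned on $\cG_t$. Expanding it around $u=0$ shows that $y_{t-1}$ has conditional mean zero, and conditional variance at most $\tau^2$ along every unit vector. Hence
\[
\E[q_t\mid\cG_t]=\alpha,\qquad \E[q_t^2\mid\cG_t]\le\alpha^2+3\eta d\le\alpha^2+\gamma^2\le1 .
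\]
Next, let $f$ be a unit vector determined by $\cG_t$, and take $u=(R/\tau^2)f$. Its norm is $\gamma/(3\sqrt d)$, so Markov's inequality gives
\[
\Pr[\ip f{y_{t-1}}>R\mid\cG_t]\le e^{-R^2/(2\tau^2)}=e^{-\Lambda}.
\]
Apply this to the $2m$ signed coordinate vectors and, if $a_t\neq0$, to $\pm a_t/\|a_t\|_2$. Given $\cG_t$, step $t$ is bad with probability at most $(2m+2)e^{-\Lambda}\le n^{-5}$. By (M) and induction, $\Pr[F_t\mid\cG_t]\le tn^{-5}\le n^{-4}$. The event $F_t$ does not depend on the coin of step $t$, so the Cauchy--Schwarz inequality gives
\[
\big|\E[X_t\mid\cG_t]-\alpha\big|=\big|\E[q_t\one_{F_t}\mid\cG_t]\big|\le n^{-2}.\qedhere
\]
\end{proof}

The factor $\log n$ comes from a union bound over time. To avoid it, we use a walk that never leaves a cube, because its distribution stays exactly the same. We need the Steinitz lemma in the form of Grinberg and Sevast'yanov \cite{GS}: for any norm on $\mathbb R^m$, a finite list of vectors of norm at most $1$ and sum zero can be ordered so that all partial sums have norm at most $m$.

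\begin{lemma}\label{lem:steinitz}
There is an exact indivisible $(\gamma,w)$-rule with $w=4m^2/\gamma$.
\end{lemma}
\begin{proof}
Let $\nu$ be a finitely supported law on $[-1,1]^m$ with mean $\mu$. We claim that there is a random pair $(a,P)$ such that
\begin{equation}\label{eq:pair}
a\sim\nu,\qquad\|P\|_\infty\le2m,\qquad P+a-\mu\ \text{ has the same law as }P .
\end{equation}
If the probabilities of $\nu$ are rational, then $\nu$ is uniform on a list $a^1,\dots,a^K$ with repetitions. Order the list so that the partial sums $P^k=\sum_{l\le k}(a^l-\mu)$ satisfy $\|P^k\|_\infty\le2m$. Since $P^0=P^K=0$, the pair $(a^k,P^{k-1})$ with $k$ uniform satisfies \eqref{eq:pair}. For general $\nu$, approximate its probabilities by rationals. The resulting pairs lie in a fixed compact set, so a subsequence converges in distribution, and the limit satisfies \eqref{eq:pair}. Fix one such pair for each $\nu$.

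Define $R>2m$ by $(1-2m/R)^m=\alpha$. Bernoulli's inequality gives $R\le2m^2/\gamma$. Let $Q=[-R,R]^m$ and $Q'=[-R+2m,R-2m]^m$. The rule draws $Z_0$ uniformly from $Q$. At step $t$ it takes the pair for $\nu_t$ and draws $P_t$ from the law of $P$ given $a=a_t$. It sets
\[
X_t=\begin{cases}1&\text{if }Z_{t-1}\in Q'+P_t,\\0&\text{otherwise,}\end{cases}
\qquad Z_t=Z_{t-1}+X_t(a_t-\mu_t).
\]

We show by induction that $Z_t$ is uniform on $Q$ given $S_t$. By (M) and the induction hypothesis, $Z_{t-1}$ is uniform on $Q$ given $\cG_t$ and $P_t$. As $Q'+P_t\subseteq Q$, the proposal is accepted with conditional probability exactly $\alpha$. Under the same conditioning, $Z_t$ has density
\[
\frac{\one_Q-\one_{Q'+P_t}+\one_{Q'+P_t+a_t-\mu_t}}{\operatorname{vol}Q}.
\]
Given only $S_t$, the pair $(a_t,P_t)$ satisfies \eqref{eq:pair} for $\nu_t$. The last two terms therefore cancel on average, which completes the induction. Finally,
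\[
\sum_{s\le t}X_sa_s=Z_t-Z_0+\sum_{s\le t}X_s\mu_s\le(2R+t\rho)\one.\qedhere
\]
\end{proof}

For divisible trades we can combine the dependence $\sqrt d$ with independence from $n$. We simulate a walk that follows each accepted move by a fictitious move of mean zero, chosen to restore its distribution. Averaging over the simulation then removes the fictitious moves.

\begin{lemma}\label{lem:gauss}
There is an exact divisible $(\gamma,w)$-rule with $w=9\sqrt d\,\ln(8m/\gamma)/\gamma$.
\end{lemma}
\begin{proof}
Let $\Delta_t=a_t-\mu_t$ and $D=2\sqrt d$, so that $\|\Delta_t\|_2\le D$ and $\|\Delta_t\|_\infty\le2$. Set
\[
\Lambda=\ln(8m/\gamma),\qquad\tau=2D\sqrt{2\Lambda}/\gamma,\qquad R=\tau\sqrt{2\Lambda}+2\le w .
\]
Let $G$ be a centred Gaussian vector with covariance $\tau^2I$ and density $\varphi$. Let $\pi$ be the density of $G$ conditioned on $Q=[-R,R]^m$.

Given $S_t$, the vector $\Delta_t$ has mean zero. The mean-zero laws on a finite subset of $\mathbb R^m$ form a polytope cut out by $m+1$ equations and nonnegativity, so its vertices have at most $m+1$ atoms. We may thus fix, as a function of $\nu_t$, a decomposition of the law of $\Delta_t$ into a mixture of mean-zero laws with at most $m+1$ atoms each. We call these laws \emph{components}.

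Let $K$ be a component with atoms $\Delta^1,\dots,\Delta^k$. If $\|z\|_\infty\le R-2$, then
\[
\min_l\pi(z-\Delta^l)\ge\min_l\varphi(z-\Delta^l)\ge\varphi(z)\Big(1-\frac{\max_l|\ip z{\Delta^l}|}{\tau^2}-\frac{D^2}{2\tau^2}\Big).
\]
We have $\Pr[\|G\|_\infty>R-2]\le2me^{-\Lambda}=\gamma/4$, and
\[
\E\max_l|\ip G{\Delta^l}|\le\tau D\sqrt{2\ln(2m+2)}\le\tau^2\gamma/2 .
\]
Also $D^2/(2\tau^2)\le\gamma/4$. So the function $\min_l\pi(z-\Delta^l)$ has integral at least $\alpha$. Scale it down to a function $g_K$ with integral exactly $\alpha$. Then $g_K(z+\Delta^l)\le\pi(z)$ for all $z$ and $l$.

The simulated walk starts from $Z_0\sim\pi$. At step $t$ it draws a component $K$ from its conditional law in the mixture, given $\Delta_t$. It sets $J_t=1$ with probability $g_K(Z_{t-1}+\Delta_t)/\pi(Z_{t-1})$, and $J_t=0$ otherwise. It then draws a fresh $\Delta'_t\sim K$ and moves to
\[
Z_t=Z_{t-1}+J_t(\Delta_t-\Delta_t').
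\]
We claim that $Z_t$ has density $\pi$ given $S_t$. By (M) and induction, $Z_{t-1}$ has density $\pi$ given $\cG_t$ and $K$. In particular $\E[J_t\mid\cG_t]=\alpha$. Given only $S_t$ and $K$, the vector $\Delta_t$ has law $K$. The event $J_t=0$ then contributes
\[
\pi(z)-\E_{\Delta\sim K}\,g_K(z+\Delta)
\]
to the density of $Z_t$. On the event $J_t=1$, the point $Z_{t-1}+\Delta_t$ has sub-probability density $g_K$, so this event contributes $\E_{\Delta'\sim K}\,g_K(z+\Delta')$. The two contributions add up to $\pi$.

Let $\cH_t$ be the history of the proposal process up to step $t$. The rule sets $X_t=\E[J_t\mid\cH_t]$, where the expectation is over the coins of the simulation. This is a function of $(a_s,\nu_s)_{s\le t}$, and $\E[X_t\mid\cG_t]=\alpha$. The coins are independent of the process, each $\Delta'_s$ has mean zero given everything drawn before it, and $\E Z_0=0$. Therefore
\[
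\sum_{s\le t}X_s(a_s-\mu_s)=\E[Z_t\mid\cH_t]\in Q,
\]
which implies (R1).
\end{proof}

\section{Gain from Trade}

Fix one of the three rules, and let $\kappa$ be the corresponding number among
\[
\kappa_1=7\sqrt d\,\ln(4mn^5),\qquad\kappa_2=4m^2,\qquad\kappa_3=9\sqrt d\,\ln(8mB).
\]
Then a $(\gamma,\kappa/\gamma)$-rule exists for every $\gamma\in[B^{-1/2},1/2]$. In this section we set
\[
\delta=\sqrt{\kappa/B},\qquad\rho=(1-\delta)B/n,
\]
and aim for the ratio $1-7\delta$. If $\delta>1/7$, it is achieved by not trading. If $n\le B$, it is feasible and optimal to give every trader his favourite trade at price zero. So we assume that $\delta\le1/7$ and $n>B$.

We first record why (R2) is the right requirement. Let $v_t=v_{i_t}(a_t)$ be the value of a proposal, and suppose that $\E v_t\ge0$. By \eqref{eq:single}, $\E|v_t|\le2\E v_t^+\le2\opt$. Since $v_t$ is determined by $\cG_t$, every $(\gamma,w)$-rule satisfies
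\begin{equation}\label{eq:value}
\E[X_tv_t]\ge(1-\gamma)\E v_t-2\opt/n^2 .
\end{equation}

The next lemma says that a random part of the market has almost its proportional share of the gain. Restricting an optimal solution to the sample does not prove this, because the imbalance between the sampled buyers and sellers can exceed the stock by far. We repair the imbalance by rationing.

\begin{lemma}\label{lem:sample}
If $S$ is a uniformly random set of $t\ge1$ traders, then
\[
\E\,W(\one_S,t\rho)\ge\frac tn\Big(1-\delta-2\delta\sqrt{\frac nt}-\frac2n\Big)\opt .
\]
\end{lemma}
\begin{proof}
Let $\gamma=\delta\sqrt{n/t}\ge B^{-1/2}$. If $\gamma>1/2$, the right-hand side is at most zero, so assume $\gamma\le1/2$. Let $x^*$ attain $\opt$. Draw $t$ independent pairs $(i_s,a_s)$, each equal to $(i,a)$ with probability $x^*_{ia}/n$. With a constant state, this is a proposal process of rate $B/n$, and $\E v_s=\opt/n$. Apply a $(\gamma,\kappa/\gamma)$-rule to it. Since $\kappa/\gamma=\gamma tB/n$, (R1) gives
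\[
\sum_{s\le t}X_sa_s\le(1+\gamma)\frac{tB}n\one .
\]
Let $z_i$ be the number of times trader $i$ was drawn. For each draw $s$, put weight $(1-\delta)(1-\gamma)X_s$ on the trade $a_s$ of trader $i_s$, and put the rest of a unit weight on his zero trade. The result is feasible for $W(z,t\rho)$. By \eqref{eq:value},
\[
\E\,W(z,t\rho)\ge\frac tn(1-\delta)(1-\gamma)\Big(1-\gamma-\frac2n\Big)\opt\ge\frac tn\Big(1-\delta-2\gamma-\frac2n\Big)\opt .
\]
We pass to sampling without replacement by Hoeffding's convexity argument \cite{Hoeffding}. Let $S$ be uniform among the sets of size $t$ that contain all drawn traders. By symmetry, $S$ is a uniformly random set of size $t$ and $\E[z\mid S]=\one_S$. Concavity gives $\E\,W(z,t\rho)\le\E\,W(\one_S,t\rho)$.
\end{proof}

We can now state the algorithm. It runs the $(\delta,\delta B)$-rule, and at step $t$ it does the following.
\begin{enumerate}
\item Let $S_t=\{i_1,\dots,i_t\}$. Compute an optimal solution $x(S_t)$ of $W(\one_{S_t},t\rho)$. Break ties by the traders' names, so that the solution does not depend on their order of arrival.
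\item Draw a proposal $a_t\in A_{i_t}$, equal to $a$ with probability $x_{i_ta}(S_t)$.
\item Give the rule $a_t$ and the law $\nu_t(a)=\frac1t\sum_{i\in S_t}x_{ia}(S_t)$, where $x_{ia}=0$ for $a\notin A_i$. Execute the fraction $X_t$ of $a_t$ that the rule returns.
\end{enumerate}
If the traders have no names, independent random tags serve the same purpose.

\begin{theorem}\label{thm:main}
For all $n,m,d$ and $B\ge1$, there are online algorithms with the following competitive ratios.
\begin{enumerate}
\item[(a)] For indivisible trades, $1-7\sqrt{\kappa_1/B}=1-O\big(d^{1/4}\sqrt{\log(2mn)/B}\big)$. This algorithm runs in polynomial time when the menus are listed explicitly.
\item[(b)] For indivisible trades, $1-14m/\sqrt B$.
\item[(c)] For divisible trades, $1-7\sqrt{\kappa_3/B}=1-O\big(d^{1/4}\sqrt{\log(2mB)/B}\big)$.
\item[(d)] For divisible trades, $\Omega\big(\min\{1,\,B/(\sqrt d\log 2m)\}\big)$.
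\end{enumerate}
\end{theorem}
\begin{proof}
Given the past, $i_t$ is uniform outside $S_{t-1}$, so the triples $(S_t,i_t,a_t)$ form a proposal process. Given $S_t$, the trader $i_t$ is uniform in $S_t$. Hence the law in step 3 is indeed the law of $a_t$ given $S_t$. The constraints of the linear program give $\mu_t\le\rho\one$, and
\[
\E v_t=\frac1t\,\E\,W(\one_{S_t},t\rho)\ge0 .
\]
By (R1), the net consumption of each good never exceeds $n\rho+\delta B=B$. So \eqref{eq:feasible} holds.

Since $\sum_{t\le n}\sqrt{n/t}\le2n$, Lemma~\ref{lem:sample} gives $\sum_t\E v_t\ge(1-5\delta-2/n)\opt$. By \eqref{eq:value},
\[
\gft\ge(1-\delta)\Big(1-5\delta-\frac2n\Big)\opt-\frac2n\opt\ge\Big(1-6\delta-\frac4n\Big)\opt .
\]
As $4/n\le4/B\le4\delta^2\le\delta$, the ratio is at least $1-7\delta$. The three choices of $\kappa$ give (a), (b) and (c). In case (a), a step consists of one linear program and a few vector operations.

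For (d), let $B_0=C\sqrt d\ln(2m)$. Because $d\le m$, a large enough absolute constant $C$ makes the ratio in (c) at least $1/2$ for every stock of at least $B_0$. If $B<B_0$, run that algorithm as if the stock were $B_0$, and multiply every executed fraction by $B/B_0$. The result is feasible, and its gain is at least $\frac B{2B_0}W(\one,B_0)\ge\frac B{2B_0}\opt$.
\end{proof}

We remark that algorithm (b) needs no extra storage. The last display in the proof of Lemma~\ref{lem:steinitz} applies to any interval of steps, so the net consumption over any interval is at most $B\one$. The algorithm therefore stays feasible if it discards everything above $B$ units of a good. With one good, unit trades and nonnegative costs, it can simply skip a purchase when it holds $B$ units, while updating the rule as if the purchase had taken place. Conditioned on their multiset, i.i.d.\ traders arrive in random order. So the ratio $1-14/\sqrt B$ holds in the i.i.d.\ model of \cite{AGWZ1,AGWZ2}, and it matches their lower bound up to the constant.

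We now turn to incentives. The menus are public and the values are private.

\begin{theorem}\label{thm:truthful}
For single-minded traders, algorithm (a) can be implemented as a posted price mechanism. For arbitrary menus, algorithms (b) and (c) admit payments with the following property. For any fixed reports of the other traders, reporting truthfully maximizes a trader's expected utility and makes it nonnegative. The expectation is over the arrival order and the algorithm's coins.
\end{theorem}
\begin{proof}
For the first claim, fix the first $t-1$ steps and let $a$ be the nonzero trade of $i_t$. Let $x(v)$ be the weight that the linear program gives to this trade when its value is $v$. Adding the two optimality inequalities for values $v$ and $v'$ gives $(v'-v)(x(v')-x(v))\ge0$, so $x$ is nondecreasing. Also $x(v)\to0$ as $v\to-\infty$, because the optimum is nonnegative.

Draw $U$ uniformly from $(0,1]$ and propose $a$ if $x(v)\ge U$. This happens when $v$ is above the threshold $p=\inf\{v:x(v)\ge U\}>-\infty$, and does not happen when $v$ is below it. By Lemma~\ref{lem:feedback}, we can toss the rule's coin and find out whether it would accept $a$ before we learn $v$. If it would and $p<\infty$, we post the price $p$. Otherwise we make no offer. Once $v$ is revealed, we update the rule with the actual $a_t$ and $\nu_t$.

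For the second claim, charge trader $i_t$ the amount
\[
X_t\Big(W(\one_{S_{t-1}},t\rho)-\sum_{i\in S_{t-1}}\sum_ax_{ia}(S_t)\,v_i(a)\Big),
\]
computed from the reports. Condition on his position $t$ and on $S_{t-1}$, neither of which depends on his report. The rule is exact for every profile of reports. His expected utility is therefore
\[
(1-\delta)\Big(\sum_{i\in S_t}\sum_ax_{ia}(S_t)\,v_i(a)-W(\one_{S_{t-1}},t\rho)\Big),
\]
where his own term uses his true values. The feasible region for $x(S_t)$ does not depend on his report. A truthful report maximizes the double sum over this region, and makes it equal to $W(\one_{S_t},t\rho)\ge W(\one_{S_{t-1}},t\rho)$.
\end{proof}

\section{Initial Stock}

It remains to show that this much stock is necessary. We state the bounds for $d=m$. For smaller $d$, use only $d$ of the goods and replace $m$ by $d$. Call an instance \emph{plain} if every trader is either a buyer of one set of goods with a nonnegative value, or a seller of one set with a nonnegative cost.

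We start with stocks below $\sqrt m$.

\begin{theorem}\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(a)] Every online algorithm has competitive ratio $O(B/\sqrt m)$. This holds even for divisible trades, on plain instances, and against the sequential benchmark.
\item[(b)] Suppose that trades are indivisible, swaps are allowed and $1\le B\le\sqrt m/4$. Then no algorithm has a positive competitive ratio, independent of $n$, against the optimal benchmark.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $m\ge400$. Let $k=\lfloor m/400\rfloor$. We use the standard fact that there are $T_1,\dots,T_k\in\{0,1\}^m$ with
\begin{equation}\label{eq:spread}
\Big\|\sum_iz_iT_i\Big\|_1\ge\frac m4\|z\|_2\qquad\text{for all }z\in\mathbb R^k .
\end{equation}
To see this, choose the $T_i$ uniformly at random, and let $g_j\in\{0,1\}^k$ list their $j$-th coordinates. Let $\chi_1,\chi_2,\dots$ be independent uniform signs. For a unit vector $z$, symmetry and Khintchine's inequality \cite{Szarek} give
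\[
\E|\ip z{g_j}|\ge\frac12\,\E\Big|\sum_iz_i\chi_i\Big|\ge\frac1{2\sqrt2}.
\]
The symmetrization and contraction inequalities \cite{LT} give
\[
\E\sup_{\|z\|_2=1}\sum_{j\le m}\big(\E|\ip z{g_j}|-|\ip z{g_j}|\big)\le2\,\E\Big\|\sum_{j\le m}\chi_jg_j\Big\|_2\le2\sqrt{mk}\le\frac m{10}.
\]
Since $\frac1{2\sqrt2}-\frac1{10}>\frac14$, some choice satisfies \eqref{eq:spread}.

Let $\theta=m/(20\sqrt k)$. For each $i$ create two traders. Independently and with equal probability, each is either a buyer of $T_i$ with value $\|T_i\|_1+\theta$ or a seller of $T_i$ with cost $\|T_i\|_1-\theta$. The costs are positive by \eqref{eq:spread}. In both cases the trade $a$ has value $\ip\one a+\theta$.

Let $x_i$ and $x_i'$ be the fractions executed with the earlier and the later trader of pair $i$. Write the net consumption of the pair as $z_iT_i$, and let $Y=\sum_iz_iT_i$. Since $Y\le B\one$, we have $\ip\one Y\le2Bm-\|Y\|_1$. By \eqref{eq:spread}, $\|Y\|_1\ge5\theta\|z\|_1$. The gain is therefore at most
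\[
2Bm+\theta\sum_i\big(x_i+x_i'-5|z_i|\big).
\]
With probability $1/2$, independently of $x_i$, the later trader is on the same side as the earlier one. Hence $\E x_i\le2\E|z_i|$. Also $x_i'\le x_i+|z_i|$ always. So $\E[x_i+x_i']\le5\E|z_i|$, and the expected gain is at most $2Bm$.

The sequential offline algorithm gains $2\theta$ from every pair that consists of a seller followed by a buyer. Its expected gain is at least $\theta k/2=m\sqrt k/40$. The competitive ratio is thus at most $80B/\sqrt k$.

(b) We use the classical Hadamard example from discrepancy theory. Let $k$ be the largest power of two with $2(k-1)\le m$, so that $k>m/4$. Take a Hadamard matrix of order $k$ with an all-ones column, and delete that column. The rows $h_1,\dots,h_k\in\{\pm1\}^{k-1}$ sum to zero and have pairwise inner products $-1$. For $n$ a multiple of $k$, create $n/k$ traders with the trade $(h_i,-h_i)$ and value $1$, for each $i$. Then $\opt=n$.

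Suppose that at some point exactly $k/2$ trades have been executed, $c_i$ of them of type $i$. Then
\[
\Big\|\sum_ic_ih_i\Big\|_2^2=k\sum_ic_i^2-\frac{k^2}4\ge\frac{k^2}4 .
\]
Some coordinate of the sum therefore exceeds $\sqrt k/2>B$ in absolute value, which violates \eqref{eq:feasible}. So the gain is less than $k/2$, however large $n$ is.
\end{proof}

Our last theorem shows that the factors $\sqrt m$ and $1/\epsilon^2$ multiply. In the instance, random bundles disturb the stock of all goods at once. The offline algorithm cancels the disturbance for free by using marginal traders, a device familiar from the lower bounds for packing \cite{AWY}. By the time the online algorithm sees the last part of the disturbance, few marginal traders are left. Its only other remedy is to refuse bundles, and we price this just high enough to be useless.

\begin{theorem}\label{thm:large}
There is an absolute constant $c>0$ with the following property. Let $B\ge\sqrt m$ be an integer and $\beta=B/\sqrt m$. Every online algorithm, even with divisible trades and on plain instances, has competitive ratio at most
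\[
1-\frac{c}{\sqrt\beta\,\ln^{1/4}(e\beta)} .
\]
\end{theorem}
\begin{proof}
Set
\[
\ell=\Big\lceil\frac{m\beta}{\sqrt{\ln(e\beta)}}\Big\rceil,\quad N=10^7\ell,\quad h=\Big\lfloor\frac N{40\sqrt\ell}\Big\rfloor,\quad\lambda=\sqrt{\ln\frac{400\ell}m},\quad\theta=(1+\lambda)\sqrt m .
\]
Then $\ell\ge m$ and $1\le\lambda=O(\sqrt{\ln(e\beta)})$, so $N\theta=O(Bm)$. The random instance has three groups of traders.
\begin{enumerate}
\item There are $N$ \emph{bundle traders}. Trader $i$ has the trade $a^i=(s_i\one+\xi_i)/2$, where all $s_i\in\{\pm1\}$ and $\xi_i\in\{\pm1\}^m$ are uniform and independent. Thus he buys or sells a uniformly random set. His value is $\ip\one{a^i}+\theta_i$, where $\theta_i=\min\{\theta,\|a^i\|_1\}$. The minimum keeps the sellers' costs nonnegative.
\item For each good there are $h$ unit buyers of value $1$ and $h$ unit sellers of cost $1$. These are the \emph{marginal traders}.
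\item For each good there are $B$ unit buyers of value $2$ and $N$ unit sellers of cost $2$.
\end{enumerate}
Let $V=2Bm+\sum_i\theta_i$. Consider any feasible solution. Let $r_i$ be the fraction of bundle $i$ that it refuses, and let $U\in\mathbb R^m$ be the net consumption of the first two groups. These groups contribute $\ip\one U+\sum_i\theta_i(1-r_i)$. The net consumption of good $j$ by the third group is at most $B-U_j^+$, and each unit of it is worth $2$. Hence the gain is at most
\begin{equation}\label{eq:account}
V-\sum_i\theta_ir_i-\|U\|_1 .
\end{equation}
In particular, $\opt\le V=O(Bm)$ on every instance.

\paragraph{The offline algorithm.} Let $Y=\sum_ia^i$. Accept all bundles, and use the marginal traders to reduce $|U_j|$ to $(|Y_j|-h)^+$. As $U_j\le N$, the third group can have net consumption exactly $B-U_j^+$, so \eqref{eq:account} is attained. Each $Y_j$ is a sum of $N$ independent symmetric variables in $[-1,1]$, and $h\ge N/(50\sqrt\ell)$. Therefore
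\[
\E(|Y_j|-h)^+\le\frac{\E Y_j^4}{h^3}\le\frac{3N^2}{h^3}\le\frac{\sqrt\ell}{20},
\]
and so
\begin{equation}\label{eq:offline}
\E\,\opt\ge\E V-m\sqrt\ell/20 .
\end{equation}

\paragraph{The online algorithm.} The arrival order is independent of the bundles. Renumber the bundle traders so that $1,\dots,\ell$ are the last $\ell$ of them, in order of arrival. With $\omega=1/\sqrt\ell$, define a vector $\psi\in[-1,1]^m$ and its Doob martingale $M_i=\E[\psi\mid\xi_1,\dots,\xi_i]$ by
\[
\psi_j=\sin\Big(\omega\sum_{k\le\ell}\xi_{kj}\Big),\qquad M_{ij}=(\cos\omega)^{\ell-i}\sin\Big(\omega\sum_{k\le i}\xi_{kj}\Big).
\]
The coordinates of $M_i$ are independent and symmetric, and the addition formula for the sine gives $\|M_i-M_{i-1}\|_\infty\le\omega$. We use $\|U\|_1\ge\ip U\psi$ and split $U$ into three parts.

The trades made before trader $1$ arrives are independent of $\psi$, which has mean zero. They contribute nothing to $\E\ip U\psi$. A marginal trader arrives after trader $1$ with probability $\ell/(N+1)$, so these late marginal traders contribute at least $-2hm\ell/N\ge-m\sqrt\ell/20$. The remaining part is $\sum_{i\le\ell}(1-r_i)a^i$. For it we have
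\[
\E\sum_{i\le\ell}\ip{a^i}\psi=\frac{m\ell}2\sin\omega\,(\cos\omega)^{\ell-1}\ge\frac{m\sqrt\ell}5,
\]
because $\sin\omega\ge0.8\,\omega$ and $(\cos\omega)^{\ell-1}\ge(1-\frac1{2\ell})^{\ell-1}\ge\frac12$. The algorithm chooses $r_i$ before it sees the later bundles, so $\E[r_i\ip{a^i}\psi]=\E[r_i\ip{a^i}{M_i}]$. Altogether,
\begin{equation}\label{eq:online}
\E\Big[\sum_i\theta_ir_i+\|U\|_1\Big]\ge\frac{m\sqrt\ell}5-\frac{m\sqrt\ell}{20}-\sum_{i\le\ell}\E\big(\ip{a^i}{M_i}-\theta_i\big)^+ .
\end{equation}

Since $\ip{a^i}{M_i}\le\|a^i\|_1$, we may replace $\theta_i$ by $\theta$ in the last sum. Moreover, $\ip{a^i}{M_i-M_{i-1}}\le m\omega\le\sqrt m$. Given $a^i$, the product $\ip{a^i}{M_{i-1}}$ is a sum of $m$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, each term of the last sum is at most
\[
\E\big(\ip{a^i}{M_{i-1}}-\lambda\sqrt m\big)^+\le\sqrt m\int_\lambda^\infty e^{-x^2/2}\,dx\le\sqrt m\,e^{-\lambda^2/2}=\frac m{20\sqrt\ell}.
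\]
So the right-hand side of \eqref{eq:online} is at least $m\sqrt\ell/10$.

By \eqref{eq:account} and \eqref{eq:offline}, some instance has $\opt-\gft\ge m\sqrt\ell/20$. As $\opt=O(Bm)$, the relative loss on this instance is $\Omega(\sqrt\ell/B)=\Omega\big(\beta^{-1/2}\ln^{-1/4}(e\beta)\big)$.
\end{proof}

To obtain the bound stated in the introduction, suppose that the ratio $1-\epsilon$ is achievable with an integer stock $B$, for some $\epsilon<c$. If $B<\sqrt d$, Theorem~\ref{thm:large} applied to $B^2$ of the goods gives a loss of at least $c$, a contradiction. So $\beta=B/\sqrt d\ge1$, and the theorem applied to $d$ goods gives $\beta\sqrt{\ln(e\beta)}\ge c^2/\epsilon^2$. Hence $B=\Omega\big(\sqrt d/(\epsilon^2\sqrt{\log(1/\epsilon)})\big)$.

\end{document}
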